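\documentclass[12pt,reqno]{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Rn}{\widehat{\mathscr R}_n}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short proof of strong consistency for the Han--Schied estimator of the roughness exponent of stochastic volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and Schied showed that the roughness exponent of a nonlinear function of fractional Brownian motion with drift can be recovered almost surely from discrete observations of its antiderivative. We give a short, self-contained proof of their theorem. It consists in counting the dyadic intervals on which the noise dominates both the drift and the error made in linearizing the function. Apart from H\"older continuity, the only probabilistic input is that a single Gaussian random variable is unlikely to be small. No correlations have to be estimated, and no limit theorem or concentration inequality is used. The argument also removes the adaptedness and $L^p$ assumptions on the drift, allows the derivative of the nonlinear function to have zeros, and covers the rough Bergomi model.
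\end{abstract}

\smallskip\noindent
\textbf{MSC2020 subject classifications:} 60G22, 60F15, 62P05, 91G70

\smallskip\noindent
\textbf{Keywords:} Rough volatility, roughness exponent, integrated variance, fractional Brownian motion with drift, strong consistency

\section{Introduction}

Suppose that an asset price evolves according to $dS_t=\sigma_tS_t\,dB_t$ for a Brownian motion $B$ and a continuous adapted volatility $\sigma$. In many of the rough volatility models that originate with Gatheral, Jaisson, and Rosenbaum \cite{GJR}, $\sigma$ is a smooth function of a fractional Gaussian process with drift, and one would like to infer its roughness from data. But prices reveal $\sigma$ only through the integrated variance
\[
\langle\log S\rangle_t=\int_0^t\sigma_s^2\,ds.
\]
Working with proxies for $\sigma_t$ can create spurious roughness, as discussed by Cont and Das \cite{CD24}. Estimators that account for proxy errors were developed by Fukasawa et al.~\cite{FTW} and Bolko et al.~\cite{BCPV}.

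Building on their papers \cite{HSrough,HSfaber}, Han and Schied \cite{HS} proposed an explicit estimator $\Rn$ that takes as its input the values of the integrated variance on a dyadic grid. Their main theorem concerns a process $g(X)$, where $X$ is a fractional Brownian motion with Hurst parameter $H$ and a drift. It states that, almost surely, $g(X)$ has the roughness exponent $H$ and $\Rn$, applied to the antiderivative of $g(X)$, converges to $H$.

The proof in \cite{HS} regards the coefficients that enter $\Rn$ as approximate Faber--Schauder coefficients. The approximation error is expanded in a series, its covariance matrix is computed and bounded in spectral norm, and Gaussian concentration yields its exact asymptotic size. This is compared with the size of the true coefficients, which comes from Gladyshev's theorem \cite{Gladyshev}. The roughness exponent of fractional Brownian motion is taken from \cite{HSrough}, and four further propositions deal with the drift and with $g$. The sequel \cite{HSrate} obtains convergence rates under stronger assumptions on the drift and relies on the same Gaussian estimates. The recent consistency results of Cont and Das \cite{CD26} concern a different estimator and direct observations. Their hypotheses are likewise verified through limit theorems and concentration inequalities.

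Our starting point is that $\Rn$ detects only the exponential order of a sum of squares, so that exact asymptotics are not needed. The upper bound for this sum follows from regularity. For the lower bound, it is enough that a positive proportion of the terms are not too small. Now, the expected proportion of small terms depends only on the laws of the individual terms. For fractional Brownian motion it decays geometrically in $n$, and so the proportion itself tends to zero almost surely, whatever the correlations may be. Counting also takes care of the drift and of $g$, because we may discard all intervals on which the drift is large or $g'(X)$ is small. The same count identifies the roughness exponent.

Several ingredients are borrowed. Linearizing $g$ on short intervals is standard; see Chan and Wood \cite{CW} and \cite[Proposition 3.7]{HS}. Our upper bound for the sum of squares is a version of the estimate applied to the drift in \cite[Proposition 3.9]{HS}. That bounds on the densities of increments force paths to be irregular is a classical theme of the theory of occupation densities; see Geman and Horowitz \cite{GH} and, more recently, Romito and Tolomeo \cite{RT}. Finally, we bound a variance from below by keeping only the most recent part of the noise, as is customary when verifying local nondeterminism in the sense of Berman \cite{Berman}. Our contribution is the counting argument, which makes these elementary tools sufficient for the entire theorem.

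Section~\ref{sec main} states the theorem of Han and Schied and the stronger version that our proof delivers. Section~\ref{sec path} formulates a deterministic criterion for consistency. In Section~\ref{sec proofs}, we prove that criterion and check that it applies to almost every sample path.

\section{Main results}\label{sec main}

For $u\in C[0,1]$ and $p\ge1$, let
\[
\langle u\rangle_n^{(p)}:=\sum_{k=0}^{2^n-1}\big|u((k+1)2^{-n})-u(k2^{-n})\big|^p.
\]
As in \cite{HSrough}, we say that $u$ admits the \emph{roughness exponent} $R$ if, as $n\uparrow\infty$, these sums tend to zero for every $p>1/R$ and to infinity for every $p<1/R$. The estimator of Han and Schied is computed from the antiderivative $y(t)=\int_0^tu(s)\,ds$ by means of the formulas
\begin{align}
\vartheta_{n,k}&:=2^{3n/2+3}\bigg(y\Big(\frac{4k}{2^{n+2}}\Big)-2y\Big(\frac{4k+1}{2^{n+2}}\Big)+2y\Big(\frac{4k+3}{2^{n+2}}\Big)-y\Big(\frac{4k+4}{2^{n+2}}\Big)\bigg),\label{eq theta}\\
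\Rn(y)&:=1-\frac1{2n}\log_2\sum_{k=0}^{2^n-1}\vartheta_{n,k}^2,\nonumber
\end{align}
with $\Rn(y):=+\infty$ if the sum vanishes.

\subsection{Strong consistency}

We fix $H\in(0,1)$ and $x_0\in\bR$, and we let $W^H$ be a fractional Brownian motion with Hurst parameter $H$. All Gaussian processes on $[0,1]$ are taken with continuous paths, and drifts $\xi$ are extended by zero outside $[0,1]$. Here is the result to be proved.

\begin{theorem}[{Han and Schied \cite[Theorem 2.1]{HS}}]\label{thm HS}
Let $g\in C^2(\bR)$ be strictly monotone, and put
\[
X_t=x_0+W^H_t+\int_0^t\xi_s\,ds,\qquad Y_t=\int_0^tg(X_s)\,ds,\qquad 0\le t\le1.
\]
Assume that $\xi$ is progressively measurable for the filtration generated by $W^H$ and that, $\bP$-a.s.,
\begin{enumerate}
\item[\rm(a)] $\displaystyle\lim_{n\uparrow\infty}2^{n(2H-1)}\int_0^1\sum_{k=0}^{2^n-1}\bigg(\int_{(s+k)2^{-n}}^{(s+k+1)2^{-n}}\xi_r\,dr\bigg)^2ds=0$;
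\item[\rm(b)] $\xi\in L^p[0,1]$ for some $p>5/(5-2H)$.
\end{enumerate}
Then, $\bP$-a.s., $g(X)$ admits the roughness exponent $H$ and $\Rn(Y)\to H$.
\end{theorem}

Our proof uses only part of these hypotheses. It also applies to the shifted Riemann--Liouville processes
\[
Z^{H,\nu}_t:=Z^H_{t+\nu}-Z^H_\nu,\qquad\text{where}\quad Z^H_t:=\int_0^t(t-s)^{H-1/2}\,dW_s,\quad \nu\ge0,
\]
and $W$ is a Brownian motion. We record what it gives.

\begin{theorem}\label{thm general}
Let $V=W^H$ or $V=Z^{H,\nu}$, let $\xi$ be any process with paths in $L^1[0,1]$, and put $X_t=x_0+V_t+\int_0^t\xi_s\,ds$. Let $g:\bR\to\bR$ be a Borel function such that, $\bP$-a.s.,
\begin{enumerate}
\item[\rm(G)] $g$ is of class $C^2$ on an open interval containing the range of $X$, and $g'(X_t)\neq0$ for at least one $t\in[0,1]$.
\end{enumerate}
Then $g(X)$ admits $\bP$-a.s.~the roughness exponent $H$. Suppose in addition that, $\bP$-a.s.,
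\begin{enumerate}
\item[\rm(D)] $\displaystyle D_n:=\int_0^1\bigg(\int_t^{t+2^{-n}}\xi_s\,ds\bigg)^2dt=O(2^{-2\alpha n})$ for every $\alpha\in(0,H)$.
\end{enumerate}
Then $Y_t=\int_0^tg(X_s)\,ds$ satisfies $\Rn(Y)\to H$ $\bP$-a.s.
\end{theorem}

\begin{remark}
Theorem~\ref{thm HS} is quoted from the April 2026 version of \cite{HS}. The proof given there uses that $g'$ has no zeros on the range of $X$, which need not be the case for a strictly monotone function such as $g(z)=z^3$. The December 2026 revision \cite{HSdec} instead assumes that $g$ is $C^2$ near that range and that $g'$ has no zeros on it, and it strengthens (b) to $p>2/(2-H)$. Theorem~\ref{thm general} contains both formulations, as well as their Riemann--Liouville counterparts (Theorem 2.4 in either version).
\end{remark}

\subsection{The condition on the drift}

The following observation is not needed for the proofs of the two theorems. It shows that in the rough case no assumption on the drift is required beyond integrability.

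\begin{proposition}\label{prop drift}
Condition {\rm(D)} holds if $\xi\in L^q[0,1]$ for $q=\max\{1,2/(3-2H)\}$. In particular, it is automatic if $H\le1/2$, and it holds for all $H$ if $\xi\in L^2[0,1]$.
\end{proposition}

\begin{proof}
The inner integral in (D) is the convolution of $\xi$ with the indicator function of $[-2^{-n},0]$. Since $1\le q<2$, Young's inequality gives $\sqrt{D_n}\le 2^{-n(3/2-1/q)}\|\xi\|_{L^q}$, and $3/2-1/q\ge H$.
\end{proof}

For instance, a fractional Ornstein--Uhlenbeck process has a continuous drift, so that (D) holds. In the rough Bergomi model \cite{BFG}, written as in \cite{HS} in the form $\sigma_t=\exp(\gamma Z_t^{H,\nu}-\frac{\gamma^2}{4H}t^{2H})$ with $\gamma\ne0$, the drift is $\xi_t=-\frac\gamma2t^{2H-1}$. It is always integrable, and it is bounded if $H\ge1/2$. Taking $g(z)=e^{\gamma z}$ and $g(z)=e^{2\gamma z}$ in Theorem~\ref{thm general} thus recovers \cite[Corollary 2.5]{HS}. Example~\ref{ex drift} shows that (D) cannot be omitted if $H>1/2$.

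\section{Pathwise estimation}\label{sec path}

From now on we abbreviate $h:=2^{-n}$ and $I_{n,k}:=[kh,(k+1)h]$. The index $k$ always ranges over $\{0,\dots,2^n-1\}$.

\subsection{The estimator in terms of local averages}

Let $\psi:[0,1]\to\{-1,1\}$ be equal to $1$ on $[1/4,3/4)$ and to $-1$ elsewhere. We will work with the two families of linear functionals
\[
\Delta_{n,k}f:=f((k+1)h)-f(kh)\qquad\text{and}\qquad \Lambda_{n,k}f:=\frac1h\int_{I_{n,k}}\psi\Big(\frac th-k\Big)f(t)\,dt.
\]
The first one gives the power variations, $\langle u\rangle_n^{(p)}=\sum_k|\Delta_{n,k}u|^p$, and the second one gives the estimator. Indeed, if $y'=u$, then the bracket in \eqref{eq theta} is the integral of $u$ over the two middle quarters of $I_{n,k}$ minus its integral over the two outer quarters. Hence $\vartheta_{n,k}=2^{n/2+3}\Lambda_{n,k}u$, and so
\begin{equation}\label{eq Q}
\Rn(y)=-\frac3n-\frac1{2n}\log_2Q_n,\qquad\text{where}\quad Q_n:=h\sum_k(\Lambda_{n,k}u)^2.
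\end{equation}
The two families can be treated together because, for both $L=\Delta$ and $L=\Lambda$,
\begin{equation}\label{eq L}
L_{n,k}\text{ vanishes on constants}\qquad\text{and}\qquad|L_{n,k}f|\le2\sup_{I_{n,k}}|f|.
\end{equation}

\subsection{A pathwise criterion for consistency}

\begin{proposition}\label{prop path}
Suppose that $w\in C[0,1]$ has the following properties.
\begin{enumerate}
\item[\rm(i)] It is H\"older continuous with every exponent $\alpha\in(0,H)$.
\item[\rm(ii)] For $L\in\{\Delta,\Lambda\}$ and every $\beta>H$, the proportion
\[
\pi_n:=2^{-n}\,\#\big\{k:|L_{n,k}w|<2^{-\beta n}\big\}
\]
tends to zero as $n\uparrow\infty$.
\end{enumerate}
Let $\xi\in L^1[0,1]$ and $x(t)=x_0+w(t)+\int_0^t\xi_s\,ds$, and let $g$ satisfy {\rm(G)} with $x$ in place of $X$. Then $u=g\circ x$ admits the roughness exponent $H$. If $\xi$ also satisfies {\rm(D)}, then $\Rn(y)\to H$ for $y(t)=\int_0^tu(s)\,ds$.
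\end{proposition}

The proof determines only the exponential order of $Q_n$. It does not yield the convergence rates obtained in \cite{HS,HSrate} for a scale-invariant modification of $\Rn$, which rest on finer asymptotics.

\begin{example}\label{ex drift}
Let $H>1/2$, $0<\delta<H-1/2$, $g(z)=z$, and $X=W^H+f$, where $f(t)=t^\delta$ is absolutely continuous. Then $\Lambda_{n,0}f=h^\delta\Lambda_{0,0}f$, and $\Lambda_{0,0}f>0$ by strict concavity. Moreover, $\Lambda_{n,0}W^H=O(h^{1/2})=o(h^\delta)$ by \eqref{eq L} and H\"older continuity. Keeping only the term $k=0$ in \eqref{eq Q}, we get $\limsup_n\Rn(Y)\le1/2+\delta<H$ $\bP$-a.s.
\end{example}

\section{Proofs}\label{sec proofs}

\subsection{Proof of Proposition~\ref{prop path}}

By (G), the functions $g'$ and $g''$ are bounded on the compact interval $x([0,1])$. All $O$- and $o$-terms below are uniform in $k$ and $t$.

\medskip\noindent\emph{Lower bounds.}
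Fix $L\in\{\Delta,\Lambda\}$ and $\beta$ with $H<\beta<\min\{2H,1\}$, and choose $\alpha\in(\beta/2,H)$. By (G) and continuity, there are $c>0$ and an interval $J\subset[0,1]$ of length $|J|>0$ on which $|g'\circ x|\ge2c$. Call an index $k$ \emph{good} if
\[
kh\in J,\qquad |L_{n,k}w|\ge h^\beta,\qquad\text{and}\qquad\int_{I_{n,k}}|\xi_s|\,ds\le nh.
\]
The proportion of indices that meet the first requirement tends to $|J|$. The second requirement fails for the proportion $\pi_n$, which tends to zero by (ii). The third fails for at most $\|\xi\|_{L^1}/(nh)$ indices, that is, for a proportion of at most $\|\xi\|_{L^1}/n$. So, for large $n$, at least $|J|2^{n-1}$ indices are good.

If $k$ is good and $t\in I_{n,k}$, then (i) gives
\[
x(t)-x(kh)=w(t)-w(kh)+O(nh)=O(h^\alpha),
\]
and Taylor's formula yields
\[
u(t)=u(kh)+g'(x(kh))\big(w(t)-w(kh)\big)+O(nh+h^{2\alpha}).
\]
The remainder is $o(h^\beta)$, because $\beta<1$ and $\beta<2\alpha$. By \eqref{eq L}, we therefore have
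\[
L_{n,k}u=g'(x(kh))\,L_{n,k}w+o(h^\beta).
\]
The first term on the right is at least $2ch^\beta$ in absolute value. Thus, for large $n$, every good index satisfies $|L_{n,k}u|\ge ch^\beta$, and so
\begin{equation}\label{eq lower}
\sum_k|L_{n,k}u|^p\ge\frac{|J|\,c^p}2\,2^{n(1-\beta p)}\qquad\text{for all $p\ge1$.}
\end{equation}
Given $p<1/H$, we take $L=\Delta$ and $\beta<1/p$ in \eqref{eq lower} and obtain $\langle u\rangle^{(p)}_n\to\infty$. Taking $L=\Lambda$ and $p=2$ shows that $Q_n$ is eventually at least a positive multiple of $2^{-2\beta n}$. By \eqref{eq Q}, this means that $\limsup_n\Rn(y)\le\beta$. Letting $\beta\downarrow H$ gives $\limsup_n\Rn(y)\le H$.

\medskip\noindent\emph{Upper bounds.}
Now let $\alpha\in(0,H)$ be arbitrary. By (i) and the boundedness of $g'$, there is a constant $C$ such that
\begin{equation}\label{eq incr}
|u(t)-u(s)|\le C\bigg((t-s)^\alpha+\Big|\int_s^t\xi_r\,dr\Big|\bigg),\qquad0\le s\le t\le1.
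\end{equation}
Given $p>1/H$, we take $\alpha>1/p$. Since $p>1$ and $\xi$ is integrable, we obtain
\[
\langle u\rangle_n^{(p)}\le(2C)^p\bigg(2^{n(1-\alpha p)}+\|\xi\|_{L^1}\max_k\Big(\int_{I_{n,k}}|\xi_r|\,dr\Big)^{p-1}\bigg)\longrightarrow0.
\]
Hence $u$ admits the roughness exponent $H$.

Finally, assume (D). As $\psi(s+1/2)=-\psi(s)$ for $0\le s<1/2$, we have
\[
|\Lambda_{n,k}u|\le\frac1h\int_{kh}^{kh+h/2}\big|u(t+h/2)-u(t)\big|\,dt.
\]
The Cauchy--Schwarz inequality, \eqref{eq incr}, and (D) now give, for every $\alpha\in(0,H)$,
\[
Q_n\le\frac12\int_0^{1-h/2}\big(u(t+h/2)-u(t)\big)^2\,dt\le C^2\big(h^{2\alpha}+D_{n+1}\big)=O(2^{-2\alpha n}).
\]
By \eqref{eq Q}, it follows that $\liminf_n\Rn(y)\ge\alpha$, and we let $\alpha\uparrow H$.\qed

\subsection{Proof of Theorems~\ref{thm HS} and~\ref{thm general}}

We use two classical facts. The first is the Gaussian case of Kolmogorov's criterion \cite[Theorem I.2.1]{RY}: a continuous centered Gaussian process on $[0,1]$ with $\bE[(V_t-V_s)^2]\le C|t-s|^{2H}$ is a.s.~H\"older continuous with every exponent $\alpha<H$. The second is the representation of Mandelbrot and Van Ness \cite{MVN}. Write $s_+^a$ for $s^a$ if $s>0$ and for $0$ otherwise, let $W$ be a two-sided Brownian motion, and consider
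\begin{equation}\label{eq MVN}
V_t=\lambda\int_{-\nu}^\infty K(t,r)\,dW_r,\qquad\text{where}\quad K(t,r):=(t-r)_+^{H-1/2}-(-r)_+^{H-1/2}.
\end{equation}
For $\nu=\infty$ and a suitable constant $\lambda>0$, this process has the law of $W^H$. For $\nu<\infty$ and $\lambda=1$, a shift of the integration variable shows that it has the law of $Z^{H,\nu}$.

\begin{lemma}\label{lemma gauss}
Almost every sample path of $W^H$, and of $Z^{H,\nu}$, has properties {\rm(i)} and {\rm(ii)} of Proposition~\ref{prop path}.
\end{lemma}

\begin{proof}
We may work with the process \eqref{eq MVN}. By the It\^o isometry, $\bE[(V_t-V_s)^2]$ can only increase when $\nu$ is replaced with $\infty$, and it is then a multiple of $|t-s|^{2H}$. So Kolmogorov's criterion gives~(i).

To prove (ii), let $L\in\{\Delta,\Lambda\}$. The random variable $L_{n,k}V$ is centered Gaussian. By the It\^o isometry and Fubini's theorem, which applies because $K(t,\cdot)$ is bounded in $L^2(\bR)$ for $t\in[0,1]$,
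\[
\Var(L_{n,k}V)=\lambda^2\int_{-\nu}^\infty\big(L_{n,k}K(\cdot,r)\big)^2\,dr.
\]
We keep only those $r$ that lie in the last quarter of $I_{n,k}$, say $r=(k+1-s)h$ with $0<s<1/4$. For such $r$, the function $K(t,r)=(t-r)_+^{H-1/2}$ vanishes for $t\le r$, and $\psi(t/h-k)=-1$ for $r<t\le(k+1)h$. Therefore,
\[
\Delta_{n,k}K(\cdot,r)=h^{H-1/2}s^{H-1/2}\qquad\text{and}\qquad\Lambda_{n,k}K(\cdot,r)=-h^{H-1/2}\frac{s^{H+1/2}}{H+1/2}.
\]
Squaring and integrating, with $|dr|=h\,ds$, yields $\Var(L_{n,k}V)\ge\kappa^2h^{2H}$ for a constant $\kappa>0$ that does not depend on $n$ or $k$. The density of $L_{n,k}V$ is thus bounded by $(\sqrt{2\pi}\,\kappa h^H)^{-1}$. For $\beta>H$, it follows that
\[
\bE\bigg[\sum_{n=1}^\infty\pi_n\bigg]=\sum_{n=1}^\infty2^{-n}\sum_k\bP\big[|L_{n,k}V|<2^{-\beta n}\big]\le\frac1\kappa\sum_{n=1}^\infty2^{-(\beta-H)n}<\infty.
\]
Hence $\pi_n\to0$ a.s., simultaneously for all rational $\beta>H$. Since $\pi_n$ is nonincreasing in $\beta$, this proves~(ii).
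\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm general}]
By Lemma~\ref{lemma gauss}, Proposition~\ref{prop path} applies to $w=V(\omega)$ and $\xi(\omega)$ for $\bP$-a.e.~$\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm HS}]
We check the hypotheses of Theorem~\ref{thm general} for a typical sample path. By (b), $\xi$ is integrable. The substitution $t=(s+k)2^{-n}$ turns (a) into $2^{2Hn}D_n\to0$, which implies (D). Next, property (ii) with $L=\Delta$ and $H<\beta<1$ shows that $\langle W^H\rangle_n^{(1)}\ge(1-\pi_n)2^{n(1-\beta)}\to\infty$. So $W^H$ is not of bounded variation, and $X$ cannot be constant. The range of $X$ is hence an interval of positive length. Since $g$ is strictly monotone, $g'$ does not vanish identically on that interval, and (G) follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BFG} C.~Bayer, P.~Friz, and J.~Gatheral. Pricing under rough volatility. \emph{Quantitative Finance}, 16(6):887--904, 2016.

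\bibitem{Berman} S.~M.~Berman. Local nondeterminism and local times of Gaussian processes. \emph{Indiana University Mathematics Journal}, 23:69--94, 1973.

\bibitem{BCPV} A.~E.~Bolko, K.~Christensen, M.~S.~Pakkanen, and B.~Veliyev. A GMM approach to estimate the roughness of stochastic volatility. \emph{Journal of Econometrics}, 235(2):745--778, 2023.

\bibitem{CW} G.~Chan and A.~T.~A.~Wood. Estimation of fractal dimension for a class of non-Gaussian stationary processes and fields. \emph{Annals of Statistics}, 32(3):1222--1260, 2004.

\bibitem{CD24} R.~Cont and P.~Das. Rough volatility: fact or artefact? \emph{Sankhya B}, 86(1):191--223, 2024.

\bibitem{CD26} R.~Cont and P.~Das. Measuring the roughness of a signal. arXiv:2610.05457, 2026.

\bibitem{FTW} M.~Fukasawa, T.~Takabatake, and R.~Westphal. Consistent estimation for fractional stochastic volatility model under high-frequency asymptotics. \emph{Mathematical Finance}, 32(4):1086--1132, 2022.

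\bibitem{GJR} J.~Gatheral, T.~Jaisson, and M.~Rosenbaum. Volatility is rough. \emph{Quantitative Finance}, 18(6):933--949, 2018.

\bibitem{GH} D.~Geman and J.~Horowitz. Occupation densities. \emph{Annals of Probability}, 8(1):1--67, 1980.

\bibitem{Gladyshev} E.~G.~Gladyshev. A new limit theorem for stochastic processes with Gaussian increments. \emph{Theory of Probability and its Applications}, 6(1):52--61, 1961.

\bibitem{HS} X.~Han and A.~Schied. Estimating the roughness exponent of stochastic volatility from discrete observations of the integrated variance. arXiv:2307.02582, 2023; version of April 15, 2026.

\bibitem{HSdec} X.~Han and A.~Schied. Revision of \cite{HS}. arXiv:2307.02582, version of December 8, 2026.

\bibitem{HSrate} X.~Han and A.~Schied. On the rate of convergence of estimating the Hurst parameter of rough stochastic volatility models. \emph{SIAM Journal on Financial Mathematics}, 16(4):1336--1349, 2025.

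\bibitem{HSfaber} X.~Han and A.~Schied. Robust Faber--Schauder approximation based on discrete observations of an antiderivative. \emph{Mathematics of Operations Research}, 2025. doi:10.1287/moor.2022.0328.

\bibitem{HSrough} X.~Han and A.~Schied. The roughness exponent and its model-free estimation. \emph{Annals of Applied Probability}, 2025. arXiv:2111.10301.

\bibitem{MVN} B.~B.~Mandelbrot and J.~W.~Van Ness. Fractional Brownian motions, fractional noises and applications. \emph{SIAM Review}, 10(4):422--437, 1968.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{RT} M.~Romito and L.~Tolomeo. Yet another notion of irregularity through small ball estimates. arXiv:2207.02716, 2022.

\end{thebibliography}

\end{document}
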